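# A short proof of the characterization of concordance signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** McNeil, Nešlehová and Smith showed that every $d$-variate distribution with continuous margins shares its concordance signature with exactly one mixture of extremal copulas, and that the attainable signatures form the convex hull of the $2^{d-1}$ extremal ones. We give a short proof from the definitions. It rests on one observation: if two points lie on main diagonals of a cube, the one farther from the centre decides all the signs of their difference. The proof needs no copula integrals, no theory of Bernoulli vectors and no inclusion–exclusion.

## 1. Which values can a modeller prescribe?

A risk model is often built around rank correlations gathered from several sources, some statistical and some judgemental. Before simulating from it, one has to know whether any joint distribution has these values. For Kendall's tau and its higher-order versions, this raises two questions.

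- Which systems of concordance probabilities arise from random vectors with continuous margins?
- Is there a simple family of copulas that realizes each such system exactly once?

McNeil et al. (2022) answered both. Their result is Theorem 2 in the lecture of Nešlehová (2020), and it is Theorem 2 below. Its consequence for Kendall's tau matrices completes a necessary condition of Hofert and Koike (2019), and it is the starting point of the volume computations of Hansen (2026). The Bernoulli distributions used in the original proof have been studied by Marchetti and Wermuth (2016) and Mutti and Semeraro (2023).

The contribution of this note is a simpler proof; the theorems are those of McNeil et al. Sections 2 and 3 fix notation, and Sections 4 and 5 contain the whole argument. Section 6 compares it with the original, and Sections 7–9 recover the main consequences.

## 2. A signature is an expected value

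Let $d\ge 2$ and $\mathcal D=\{1,\dots,d\}$. Let $\boldsymbol X$ be a $d$-dimensional random vector with continuous margins $F_1,\dots,F_d$, and let $\boldsymbol X^*$ be an independent copy. The *concordance signature* of $\boldsymbol X$ is $\boldsymbol\kappa=(\kappa_I: I\subseteq\mathcal D)$, where $\kappa_\emptyset=1$ and, for $I\neq\emptyset$,

$$
\kappa_I=\Pr(\boldsymbol X_I<\boldsymbol X_I^*\ \text{ or }\ \boldsymbol X_I>\boldsymbol X_I^*)=2\Pr(\boldsymbol X_I<\boldsymbol X_I^*).
$$

Inequalities between vectors are read coordinatewise.

For $\boldsymbol x\in\mathbb R^d$ with no zero coordinate, put

$$
h_I(\boldsymbol x)=\mathbf 1\{x_ix_j>0\text{ for all } i,j\in I\},\qquad \boldsymbol h(\boldsymbol x)=(h_I(\boldsymbol x):I\subseteq\mathcal D).
$$

Thus $\boldsymbol h(\boldsymbol x)$ depends only on the signs of the coordinates, and $\boldsymbol h(-\boldsymbol x)=\boldsymbol h(\boldsymbol x)$.

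The vectors $\boldsymbol U=(F_j(X_j))_{j\in\mathcal D}$ and $\boldsymbol U^*=(F_j(X_j^*))_{j\in\mathcal D}$ are independent draws from the copula $C$ of $\boldsymbol X$. Almost surely $U_j\ne U_j^*$ for every $j$, and then $U_j-U_j^*$ has the sign of $X_j-X_j^*$. The definition of the signature can therefore be written

$$
\boldsymbol\kappa_C=\mathrm E\,\boldsymbol h(\boldsymbol U-\boldsymbol U^*).\tag{1}
$$

A vector is *attainable* if it equals $\boldsymbol\kappa_C$ for some copula $C$.

## 3. Copulas on the diagonals

For $J\subseteq\mathcal D$, let $\boldsymbol e_J$ be the vector with coordinates $+1$ on $J$ and $-1$ elsewhere. The *extremal copula* $C^J$ is the distribution function of

$$
\tfrac12(\mathbf 1+T\boldsymbol e_J),\qquad T\text{ uniform on }[-1,1].
$$

A set and its complement give the same copula, so we index the extremal copulas by

$$
\mathcal J=\{J\subseteq\mathcal D: 1\in J\}.
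$$

Write $\boldsymbol a_J=\boldsymbol h(\boldsymbol e_J)$. Its coordinate $I$ equals $1$ if $I\subseteq J$ or $I\subseteq J^{\complement}$, and $0$ otherwise.

An *extremal mixture* is a copula $C_{\boldsymbol w}=\sum_{J\in\mathcal J}w_JC^J$, where $\boldsymbol w$ is a probability vector on $\mathcal J$. In other words, it is the distribution function of $\frac12(\mathbf 1+T\boldsymbol e_K)$, where $K$ has law $\boldsymbol w$ and is independent of $T$.

## 4. The farther point decides

**Theorem 1: Mixtures of extremal copulas.** *For every probability vector $\boldsymbol w$ on $\mathcal J$, the signature of $C_{\boldsymbol w}$ is $\sum_{J\in\mathcal J}w_J\boldsymbol a_J$.*

*Proof.* Generate two independent draws $\boldsymbol U,\boldsymbol U^*$ from $C_{\boldsymbol w}$ using independent pairs $(T,K)$ and $(T^*,K^*)$ as above. Then

$$
2(\boldsymbol U-\boldsymbol U^*)=T\boldsymbol e_K-T^*\boldsymbol e_{K^*}.
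$$

Every coordinate of the first term has modulus $|T|$, and every coordinate of the second has modulus $|T^*|$. The term with the larger modulus thus fixes the signs in all coordinates at once, and

$$
\boldsymbol h(\boldsymbol U-\boldsymbol U^*)=
\begin{cases}
\boldsymbol a_K&\text{if }|T|>|T^*|,\\
\boldsymbol a_{K^*}&\text{if }|T|<|T^*|.
\end{cases}\tag{2}
$$

Each case has probability $1/2$ and is independent of $(K,K^*)$. By (1), the signature is $\frac12\mathrm E\,\boldsymbol a_K+\frac12\mathrm E\,\boldsymbol a_{K^*}=\sum_Jw_J\boldsymbol a_J$. $\square$

In particular, $\boldsymbol a_J$ is the signature of $C^J$.

## 5. From mixtures to all copulas

**Theorem 2: The attainable signatures.** *Every $d$-dimensional copula $C$ has the same concordance signature as exactly one extremal mixture, and the weights of that mixture are unique. The signatures of $d$-dimensional random vectors with continuous margins are exactly the points of the convex hull of $\{\boldsymbol a_J:J\in\mathcal J\}$.*

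*Proof.* The function $\boldsymbol h$ takes only the values $\boldsymbol a_J$, because $\boldsymbol h(\boldsymbol x)=\boldsymbol a_J$ for $J=\{j:x_1x_j>0\}\in\mathcal J$. Hence the expectation (1) is a convex combination $\sum_Jw_J\boldsymbol a_J$. By Theorem 1, every such combination is the signature of the extremal mixture $C_{\boldsymbol w}$.

It remains to prove uniqueness. If $I,J\in\mathcal J$, both contain $1$, so $I\subseteq J^{\complement}$ is impossible. The coordinates of $\boldsymbol\kappa=\sum_Jw_J\boldsymbol a_J$ therefore satisfy

$$
\kappa_I=w_I+\sum_{J\supsetneq I}w_J,\qquad I\in\mathcal J.\tag{3}
$$

These equations determine the weights from $\boldsymbol\kappa$ by downward induction on $|I|$, starting from $w_{\mathcal D}=\kappa_{\mathcal D}$. $\square$

## 6. What is saved, and what is borrowed

The only earlier proof we know is that of McNeil et al. As presented by Nešlehová (2020), it combines three results:

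1. extremal mixtures correspond one-to-one to palindromic Bernoulli laws, meaning laws of binary vectors with $\boldsymbol Y\stackrel{d}{=}\mathbf 1-\boldsymbol Y$;
2. the signature determines the palindromic law of the signs of $\boldsymbol U^*-\boldsymbol U$;
3. the signature of an extremal mixture is linear in its weights.

Here the first result is not needed. The work of the second is done by (3), which is triangular because we use the index sets containing $1$. The system indexed by sets of even cardinality has the same size, but it is not triangular for $d\geq3$.

The main saving is in the third result. For $|I|\ge2$, the concordance probability $\kappa_I=2\int C_I\,\mathrm dC_I$ is quadratic in the marginal copula $C_I$, and it is not linear on general mixtures. For instance, the equal mixture of the bivariate comonotonicity and independence copulas has Kendall's tau $5/12$ rather than $1/2$ (Nelsen, 2006, Example 5.3). A direct calculation for extremal mixtures must expand a double sum, evaluate the cross integrals, and check that the quadratic terms collapse. Identity (2) replaces that calculation for all $I$ simultaneously. It also explains the linearity: two diagonals are drawn, but only one affects the outcome, and a fair coin independent of both selects it.

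The lecture states the third result without proof. Our recollection is that the journal article obtains it by the expansion just described, but we have not been able to check the full text of that article.

Several ingredients are borrowed. Averaging over the signs of $\boldsymbol U-\boldsymbol U^*$ is the idea of Hofert and Koike (2019) for matrices and of McNeil et al. (2022) for signatures. The latter authors also represent extremal mixtures by one uniform variable and a random diagonal. That a sum has the sign of its larger term is familiar from the representation of Wilcoxon's signed-rank statistic by pairwise sums. The triangularity of set inclusion is the standard basis of Möbius inversion (Rota, 1964). What we add is the use of (2) and (3) to prove the theorem.

## 7. Back to Kendall's tau

The Kendall's tau matrix of $\boldsymbol X$ has entries $2\kappa_{\{i,j\}}-1$. The following description of these matrices as the cut polytope is due to McNeil et al. (2022).

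**Corollary 1: The attainable matrices.** *A $d\times d$ matrix is the Kendall's tau matrix of a random vector with continuous margins if and only if it is a convex combination of the matrices $\boldsymbol e_J\boldsymbol e_J^\top$, $J\in\mathcal J$.*

*Proof.* The affine map $\boldsymbol\kappa\mapsto(2\kappa_{\{i,j\}}-1)_{i,j}$ sends $\boldsymbol a_J$ to $\boldsymbol e_J\boldsymbol e_J^\top$. Apply it to the convex hull in Theorem 2. $\square$

## 8. Working with even sets only

McNeil et al. also express their result through the *even signature*, which consists of the $\kappa_I$ with $|I|$ even, including $\kappa_\emptyset$. Let $A_d$ be the $2^{d-1}\times2^{d-1}$ matrix whose columns are the even parts of the vectors $\boldsymbol a_J$.

The link with the full signature is the following relation of Genest et al. (2011):

$$
\kappa_I=\kappa_\emptyset+\frac12\sum_{\emptyset\ne A\subsetneq I}(-1)^{|A|}\kappa_A,\qquad |I|\text{ odd}.\tag{4}
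$$

To verify it for $\boldsymbol\kappa=\boldsymbol a_J$, add the binomial identities

$$
\sum_{A\subseteq I\cap J}(-1)^{|A|}=\mathbf 1\{I\subseteq J^{\complement}\},\qquad
\sum_{A\subseteq I\cap J^{\complement}}(-1)^{|A|}=\mathbf 1\{I\subseteq J\}.
$$

This gives $2\kappa_\emptyset+\sum_{\emptyset\ne A\subseteq I}(-1)^{|A|}\kappa_A=\kappa_I$. For odd $|I|$ the term $A=I$ equals $-\kappa_I$, and (4) follows. Being linear, (4) holds on the whole span of the $\boldsymbol a_J$. By induction on $|I|$, it determines the odd coordinates from the even ones.

**Corollary 2: An explicit test.** *The matrix $A_d$ is invertible. Given real numbers $\kappa_I$ for $|I|$ even, with $\kappa_\emptyset=1$, define the remaining $\kappa_I$ by (4) and put*

$$
w_J=\sum_{J\subseteq I\subseteq\mathcal D}(-1)^{|I\setminus J|}\kappa_I,\qquad J\in\mathcal J.\tag{5}
$$

*The given numbers form the even signature of a copula if and only if $\boldsymbol w\ge\mathbf 0$. In that case $C_{\boldsymbol w}$ is the only extremal mixture with this even signature.*

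*Proof.* Equation (3) holds for arbitrary real coefficients, so the $\boldsymbol a_J$ are linearly independent. By (4), a linear combination of them with zero even part is zero. Hence $A_d$ is invertible.

There are therefore unique real numbers $c_J$ such that $\sum_Jc_J\boldsymbol a_J$ has the given even part. By (4), this sum equals the completed vector $\boldsymbol\kappa$, and its coordinate $\emptyset$ gives $\sum_Jc_J=1$. Substituting $\kappa_I=\sum_{L\supseteq I}c_L$ from (3) into (5) yields

$$
w_J=\sum_{L\supseteq J}c_L\sum_{J\subseteq I\subseteq L}(-1)^{|I\setminus J|}=c_J,
$$

since the inner sum vanishes unless $L=J$. The remaining assertions follow from Theorems 1 and 2. $\square$

**Example.** Take $d=4$, give every pair the value $\kappa_2$, and give $\mathcal D$ the value $\kappa_4$. By (4), every triple has the value $(3\kappa_2-1)/2$. Formula (5) gives

$$
w_J=\begin{cases}
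\kappa_4,&|J|=4,\\
(3\kappa_2-1)/2-\kappa_4,&|J|\in\{1,3\},\\
1-2\kappa_2+\kappa_4,&|J|=2.
\end{cases}
$$

The specification is thus attainable exactly when $\max(0,2\kappa_2-1)\le\kappa_4\le(3\kappa_2-1)/2$. This is the region reported by Nešlehová (2020).

## 9. Signatures computed from a sample

Let $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$ be observations. Their *empirical signature* records, for each $I$, the proportion of pairs of observations that are concordant in the coordinates $I$. The last result is Theorem 4 of Nešlehová (2020).

**Corollary 3: Samples without ties.** *If $n\ge2$ and there are no ties in any coordinate, the empirical signature is the signature of exactly one extremal mixture.*

*Proof.* The empirical signature is $\binom n2^{-1}\sum_{i<j}\boldsymbol h(\boldsymbol x_i-\boldsymbol x_j)$. This is an average of vectors $\boldsymbol a_J$, so Theorem 2 applies. $\square$
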